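# PUBLISHING THE PERTURBED OBJECTIVE: AN IMPLICIT ℓ₁ STRUCTURE IS NECESSARY AND SUFFICIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Objective Perturbation (OP) protects the minimizer of a noisy objective, but the objective itself must stay secret. We ask for which nonsmooth losses the whole perturbed objective can be published under differential privacy (DP) while its gradient stays accurate. Suppose the loss has an implicit $\ell_1$ structure over a public set of directions. Then convolution at bandwidth $\mu$, followed by the addition of a Gaussian random field, gives gradient error $\mathcal O(\ln(1/\mu)/(n\varepsilon))$ at each point and in each direction. This needs no ridge term, no distributional assumption and no limit on the number of $\ell_1$ terms. Our main result is the converse. For any family of seminorm losses, a DP mechanism with this accuracy forces a signed $\ell_1$ representation of the loss. The size of the best representation is the minimax constant, up to dimension-free factors. If a norm may be replaced by a smooth convex upper bound, the constant becomes its distortion into $L_1$. For every piecewise linear loss of the residual we determine the minimax error. It is $\ln^k(1/\mu)/(n\varepsilon)$ for a combinatorial degree $k$, and $k=1$ exactly for losses of $\ell_1$ form.

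## 1 INTRODUCTION

Private convex optimization is well understood when the goal is one model for one objective. The optimal excess risk is of order $1/\sqrt n+\sqrt{d\ln(1/\delta)}/(n\varepsilon)$, and Noisy-SGD attains it (Bassily et al., 2014; 2019). An analyst, however, tries many step sizes, regularizers and constraints, and these trials leak information (Papernot & Steinke, 2022).

Objective Perturbation (Chaudhuri et al., 2011; Kifer et al., 2012) removes part of this difficulty. It adds a random linear term to the empirical risk, which moves the gradient by about $1/(n\varepsilon)$ in each direction, and it leaves the choice of solver free. Only the minimizer is protected, though. The perturbed objective still reveals the data, so a second regularizer or constraint costs privacy again.

Nonsmooth losses raise a further obstacle. The C-OP paper (Anonymous, n.d.) singles out losses with an *implicit $\ell_1$ structure*, smooths them by convolution at bandwidth $\mu$, and applies OP with a ridge term proportional to $1/\mu$. It proves the optimal rate when there are few $\ell_1$ terms and the optimum stays away from the kinks. It asks how to drop the latter assumption and how to treat more general nonsmooth losses. Behind both questions lies a more basic one. Is the $\ell_1$ structure a convenience of the analysis, or does it mark a real boundary of what privacy allows?

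We answer this for the strongest form of OP, in which the perturbed objective is itself private. All later optimization is then post-processing. We measure accuracy by the error in the gradient, because a small gradient error is what gives classical OP its utility.

The key step uses two symmetries of the problem. For large $n$, an accurate mechanism yields a Hilbert space factorization of the loss. Averaging over *translations* turns this factorization into a Fourier representation. Averaging over *dilations* then collapses each line of frequencies into one absolute value $|\langle\omega,x\rangle|$. In this way the $\ell_1$ structure is extracted from the mechanism.

**Our contributions.** The following statements ignore a factor $\sqrt{\ln(1/\delta)}$.

1. **Sufficiency** (Theorems 3.2 and 3.3). An $\ell_1$ structure of size $\Lambda$ allows the objective to be published with gradient error $\mathcal O(\Lambda\ln(1/\mu)/(n\varepsilon))$. One release gives the optimal worst-case risk, up to logarithms, for all constraints and regularizers at once.
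2. **Necessity** (Theorem 4.3). For any family of seminorm losses, the best constant in such a bound, over all DP mechanisms, is $\Theta(\Lambda)$. Without an $\ell_1$ structure there is no such bound.
3. **Piecewise linear losses** (Theorem 4.5). The minimax error is $\Theta(\ln^k(1/\mu)/(n\varepsilon))$, where $k$ is the degree of the gradient as a polynomial in signs of affine functions. A maximum of $P$ pieces with affinely independent slopes has $k=P-1$.
4. **Other smoothings** (Theorem 4.7). Over all smooth convex surrogates of a norm, the best constant is the norm's distortion into $L_1$.

**Related works.** Recent work on OP sharpens its accounting (Redberg et al., 2023), perturbs the curvature (Cortild & Cartis, 2026), or releases a gradient descent iterate (Watkins & Arora, 2026). These results protect a single point. The functional mechanism (Zhang et al., 2012) publishes polynomial objectives. Private multiplicative weights answers many minimization queries, with error decaying as $n^{-1/2}$ (Ullman, 2015). Huang & Roth (2014) and Backurs et al. (2024) release values of $\ell_1$ distance sums and reach other metrics through embeddings. To our knowledge, no earlier work shows that an embedding or an $\ell_1$ representation is necessary for private release. The closest statement of this kind is the equivalence of sketching and embedding for norms (Andoni et al., 2015), which builds on the translation averaging of Aharoni et al. (1985).

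Several of our tools are known. Our algorithm is an instance of the Gaussian process mechanism of Hall et al. (2013), and its scalar factorization is a continuous analogue of private counting (Dwork et al., 2010). Lemma 4.1 is a version of the reduction from privacy to factorization of Bhaskara et al. (2012), Edmonds et al. (2020) and Nikolov & Tang (2024). Fourier methods were used for private convolution by Fawaz et al. (2013). Polylogarithmic factorization norms are known for boxes (Matoušek et al., 2020) and generic polytopes (Nikolov, 2017). The degree in Theorem 4.5, and its description by flags, come from Varchenko & Gelfand (1987).

## 2 PRELIMINARIES

**Definition 2.1** (Differential Privacy). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in S]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in S]+\delta$ for every event $S$, whenever $\mathcal D'$ is obtained from $\mathcal D\in\mathcal Z^n$ by replacing one record.

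**Notation.** Throughout, $0<\varepsilon<1$, $0<\delta\le\varepsilon^2/2$, $0<\mu\le1/2$, and
$$\kappa:=\ln(1/\mu).$$
We write $|\cdot|$ for the Euclidean norm, $\mathcal B$ for its unit ball in $\mathbb R^d$, and $\|\cdot\|$ for Hilbert space norms. The letters $c,C$ denote positive universal constants. Losses $f(\theta;z)$ are Lipschitz in $\theta\in\mathbb R^d$. The convolution of $f$ is $f_\mu(\theta;z):=\mathbb E f(\theta+\mu\zeta;z)$ with $\zeta\sim\mathcal N(0,I_d)$. The empirical risk is $\widehat F(\theta):=\frac1n\sum_i f(\theta;z_i)$. The population risk is $F(\theta):=\mathbb E_z[f(\theta;z)-f(0;z)]$. Their convolutions are $\widehat F_\mu$ and $F_\mu$.

**Definition 2.2** (Minimax error). For a workload $W:\mathcal Q\times\mathcal Z\to\mathbb R$, let
$$\mathcal E_n(W):=\inf_{\mathcal M}\ \sup_{\mathcal D\in\mathcal Z^n,\ q\in\mathcal Q}\Big(\mathbb E\Big|\mathcal M(\mathcal D)_q-\frac1n\sum_{i=1}^nW(q,z_i)\Big|^2\Big)^{1/2}.$$
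The infimum is over all $(\varepsilon,\delta)$-DP mechanisms with output in $\mathbb R^{\mathcal Q}$. We write $\mathcal E_n(f,\mu)$ for the *gradient workload* $W((\theta,h),z)=\langle\nabla f_\mu(\theta;z),h\rangle$, where $\theta,h\in\mathcal B$.

If $W(q,z)=\langle u_q,v_z\rangle$ in a Hilbert space, the Gaussian mechanism applied to the average of the $v_{z_i}$ gives (Hall et al., 2013)
$$\mathcal E_n(W)\le C\,\sup_q\|u_q\|\,\sup_z\|v_z\|\,\frac{\sqrt{\ln(1/\delta)}}{n\varepsilon}.\tag{1}$$

**Definition 2.3** (Implicit $\ell_1$ structure). A *dictionary* is a measure $\rho$ on a family of unit vectors $(\omega_i)_{i\in I}$ with $\int\omega_i\omega_i^\top\rho(di)\preceq I_d$. An $\ell_1$ structure for $f$ is a dictionary, not depending on $z$, together with a representation
$$f(\theta;z)=f(0;z)+\langle c_z,\theta\rangle+\int s_z(i)\big(|\langle\omega_i,\theta\rangle-t_z(i)|-|t_z(i)|\big)\,\rho(di).\tag{2}$$
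Its *size* is $\sup_z(|c_z|^2+\int s_z^2\,d\rho)^{1/2}$. We write $\Lambda(f)$ for the infimum of the sizes, with $\Lambda(f)=\infty$ if there is no such structure.

The directions are public. The weights $s_z$, offsets $t_z$ and linear term $c_z$ are private, and we assume them measurable in $z$ when records are random. Weights may be negative, and offsets may be unbounded. By Cauchy–Schwarz, $f$ is $\sqrt2\Lambda(f)$-Lipschitz.

For $f=\|A\theta-y\|_1$ with a public matrix $A$, the size is comparable to the Lipschitz constant $\|A\|_{2\to1}$, however many rows $a_1,\dots,a_m$ there are. Indeed, Pietsch factorization (see Tropp, 2009) provides a probability vector $w$ such that
$$\sum_i\frac{\langle a_i,h\rangle^2}{w_i}\le\frac\pi2\|A\|_{2\to1}^2|h|^2\quad\text{for all }h,\tag{3}$$
where zero rows are omitted. Put $\Lambda^2=\frac\pi2\|A\|_{2\to1}^2$, $\omega_i=a_i/|a_i|$, $\rho_i=|a_i|^2/(w_i\Lambda^2)$ and $s(i)=|a_i|/\rho_i$. This gives a structure of size $\Lambda$. Pinball losses, positive parts and soft thresholds of $A\theta-y$ are covered in the same way.

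## 3 THE ALGORITHM

Algorithm 1 keeps the convolution step and the linear noise of C-OP. It replaces the ridge term by a random field and returns the entire function. The map $p$ is given in Lemma 3.1.

> **Algorithm 1** Convolution then Field Perturbation (C-FP)
>
> **Input:** dataset $\mathcal D$; parameters $(\varepsilon,\delta)$; bandwidth $\mu$; an $\ell_1$ structure of size $\Lambda$.
>
> 1. Set $\sigma=2\Lambda\sqrt{2(\kappa+3)\ln(1.25/\delta)}/\varepsilon$.
> 2. Form the smoothed empirical risk $\widehat F_\mu$.
> 3. Draw $b\sim\mathcal N(0,I_d)$ and an independent centered Gaussian field $Z$ on $\mathcal B$ with $\mathbb E\,Z(\theta)Z(\theta')=\int\big\langle p(\langle\omega_i,\theta\rangle),p(\langle\omega_i,\theta'\rangle)\big\rangle\,\rho(di)$.
> 4. **Return** the function $\widetilde F(\theta)=\widehat F_\mu(\theta)-\widehat F_\mu(0)+\frac\sigma n\big(\langle b,\theta\rangle+Z(\theta)\big)$.

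For a dictionary with $m$ elements, $Z$ is a sum of $m$ independent one-dimensional processes.

### 3.1 CONVOLUTION SMOOTHING

Convolution replaces each absolute value in (2) by $a_\mu(s):=\mathbb E|s+\mu\zeta_1|$. The curvature of $a_\mu$ is of order $1/\mu$, and classical OP pays for it through the ridge term. Factoring the slope of $a_\mu$ costs only $\ln(1/\mu)$.

**Lemma 3.1** (Factorization of $a_\mu$). *There are a separable Hilbert space $H_0$, a smooth map $p:\mathbb R\to H_0$ with $p(0)=0$, and a continuous map $q:\mathbb R\to H_0$ such that, for $|s|\le1$ and all $t\in\mathbb R$,*
$$\langle p'(s),q(t)\rangle=a_\mu'(s-t),\quad\|q(t)\|^2\le\kappa+3,\quad\|p'(s)\|^2\le4(\kappa+3),\quad\|p''(s)\|\le C/\mu.$$

### 3.2 PRELIMINARY RESULTS

**Theorem 3.2** (Privacy and gradient error). *The function $\widetilde F$ is smooth, and its release is $(\varepsilon,\delta)$-DP. Its gradient shows that, for every $n$,*
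$$\mathcal E_n(f,\mu)\le C\Lambda\,\frac{\ln(1/\mu)\sqrt{\ln(1/\delta)}}{n\varepsilon}.$$

The next bound is uniform in $\theta$, so it also covers choices made after seeing $\widetilde F$.

**Theorem 3.3** (C-FP Performance). *Let the records be i.i.d. from any distribution, and put $\Xi:=\sup_{\theta\in\mathcal B}|\nabla\widetilde F(\theta)-\nabla F_\mu(\theta)|$. Then*
$$(\mathbb E\,\Xi^2)^{1/2}\le C\Lambda\left(\frac{\kappa}{\sqrt n}+\frac{\kappa^{3/2}\sqrt{d\ln(1/\delta)}}{n\varepsilon}\right).$$
*Take any set $\Theta\subseteq\mathcal B$ and any regularizer $R$. Let $\theta^*$ minimize $F+R$ on $\Theta$, and let $\widehat\theta$ minimize $\widetilde F+R$ on $\Theta$ up to an additive $\eta$. Put $\eta'=\eta+2\Lambda\mu\sqrt d$. Then*
$$(F+R)(\widehat\theta)-(F+R)(\theta^*)\le2\Xi+\eta'.$$
*If $(F+R)(\theta)-(F+R)(\theta^*)\ge\frac\lambda2|\theta-\theta^*|^2$ on $\Theta$, the left side is also at most $2\Xi^2/\lambda+2\eta'$.*

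With $\mu=(nd)^{-2}$ the smoothing error is negligible wherever $\theta^*$ lies, so no assumption about the kinks is needed. Although $\widetilde F$ need not be convex, projected gradient descent still works when $F$ and $\Theta$ are convex. Replacing $\nabla F_\mu$ by $\nabla\widetilde F$ changes each term in the usual regret bound by at most $2\Xi$.

## 4 NECESSITY OF THE ℓ₁ STRUCTURE AND OPTIMAL RATES

### 4.1 EXPLOIT SYMMETRY TO ANALYZE AN ARBITRARY MECHANISM

A competing mechanism may be biased, nonlinear and data-dependent. The first lemma shows that it still contains a factorization of the workload.

**Lemma 4.1** (Privacy forces a factorization). *Fix a workload $W$ and a record $z_0$.*

1. *Suppose $\mathcal E_n(W)<\alpha$. For any $z_1,\dots,z_N$ with $N\le n$, there are vectors with $\|u_q\|\le32n\varepsilon\alpha$ and $\|v_i\|\le1$ such that $|W(q,z_i)-W(q,z_0)-\langle u_q,v_i\rangle|\le4N\alpha$ for all $q,i$.*
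2. *Suppose $\liminf_n n\varepsilon\,\mathcal E_n(W)<a$. There are vectors with $\|u_q\|\le32a$ and $\|v_z\|\le1$ such that $W(q,z)-W(q,z_0)=\langle u_q,v_z\rangle$ for all $q,z$.*

The second lemma averages a factorization over translations. A hat on a product of functions denotes the unitary Fourier transform.

**Lemma 4.2** (Translation averaging). *Let $\phi$ be real with $\int\phi^2=1$. Let $u,v$ be bounded measurable maps from the support of $\phi$ to a separable Hilbert space, and put*
$$\overline w(x):=\int\phi(y+x)\phi(y)\langle u(y+x),v(y)\rangle\,dy.$$
*Then $\overline w(x)=\int e^{\mathrm i\langle\xi,x\rangle}\nu(\xi)\,d\xi$, where $\nu=\langle\widehat{\phi u},\widehat{\phi v}\rangle$ and $\|\nu\|_{L_1}\le\sup\|u\|\sup\|v\|$. For any vectors $e_1,\dots,e_k$ and compact intervals $I_j\subset(0,\infty)$,*
$$\left|\int_{|t_1|\in I_1}\!\!\cdots\!\int_{|t_k|\in I_k}\overline w\Big(\sum_jt_je_j\Big)\prod_j\frac{dt_j}{t_j}\right|\le4^k\|\nu\|_{L_1}.\tag{4}$$

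When $\langle u(\theta),v(y)\rangle=w(\theta-y)$, we have $\overline w=\chi w$ with $\chi(x):=\int\phi(y+x)\phi(y)\,dy$.

### 4.2 OPTIMAL RATES FOR SEMINORM LOSSES

Let $\mathcal G$ be any family of seminorms on $\mathbb R^d$ with a common Lipschitz constant. A record is a pair $z=(g,y)\in\mathcal G\times\mathbb R^d$, and its loss is $f(\theta;z)=g(\theta-y)$. Thus the shape of the loss may itself be private.

**Theorem 4.3** (The $\ell_1$ structure is necessary and sufficient). *For every such family, including those with $\Lambda(f)=\infty$,*
$$c\,\Lambda(f)\ \le\ \liminf_{\mu\to0}\,\liminf_{n\to\infty}\frac{n\varepsilon\,\mathcal E_n(f,\mu)}{\ln(1/\mu)}\ \le\ \sup_{\mu,n}\frac{n\varepsilon\,\mathcal E_n(f,\mu)}{\ln(1/\mu)}\ \le\ C\,\Lambda(f)\sqrt{\ln(1/\delta)}.$$
*In particular, error $\mathcal O(\ln(1/\mu)/(n\varepsilon))$ is attainable if and only if $f$ has an implicit $\ell_1$ structure. The lower bound holds even if $y$ is restricted to $\mathcal B$.*

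For a perturbation that is independent of the data, as in OP, the lower bound applies at every $n$. The reason is that noise which privatizes the sum of losses at one sample size does so at all sample sizes.

**Example 1. Fixed design.** For $g(x)=\|Ax\|_1$, Section 2 shows that $\Lambda(f)$ is within a constant factor of the Lipschitz constant $\|A\|_{2\to1}$.

**Example 2. Geometric median.** For $g(x)=|x|$, let $\rho$ be $d$ times the uniform distribution on the sphere and take constant weights. This gives $\Lambda(f)\le(\sqrt d\,\mathbb E|\omega_1|)^{-1}\le\sqrt{\pi/2}$ in every dimension.

**Example 3. Regression with private features.** Let $f=|\langle a,\theta-y\rangle|$, where $a$ ranges over a bounded set of nonzero, pairwise nonparallel feature vectors. The constant in Theorem 4.3 is then of order $\|\sum_aaa^\top\|_{\rm op}^{1/2}$, with the sum over all *possible* features (Appendix B.3). It is finite for categorical features and infinite when the features have a continuum of directions.

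### 4.3 PIECEWISE LINEAR LOSSES

The C-OP paper also treats piecewise linear and bowl-shaped losses, under distributional assumptions. Once the objective is to be published, these shapes separate from the $\ell_1$ case. Let $f(\theta;y)=g(\theta-y)$ with $y\in\mathbb R^d$. Here $g$ is continuous and piecewise linear with finitely many polyhedral pieces, and is not affine.

**Definition 4.4** (Sign degree). The degree $k(g)$ is the least $k$ such that every partial derivative of $g$ agrees almost everywhere with a polynomial of degree at most $k$ in functions of the form $\operatorname{sgn}(\langle\omega,x\rangle-t)$.

**Theorem 4.5** (Classification). *Let $k=k(g)$. There are constants $c_g,C_g>0$ such that, whenever $\min\{1/\mu,n\varepsilon\}\ge C_g$,*
$$c_g\frac{\ln^k\min\{1/\mu,n\varepsilon\}}{n\varepsilon}\ \le\ \mathcal E_n(f,\mu)\ \le\ C_g\frac{\ln^k(1/\mu)\sqrt{\ln(1/\delta)}}{n\varepsilon}.$$
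*We have $1\le k\le d$. For convex $g$, we have $k=1$ if and only if $g$ is $\|Ax-t\|_1$ plus an affine function.*

The logarithmic factors in $\mu$ and $n\varepsilon$ match whenever $1/\mu$ is at most polynomial in $n\varepsilon$. The loss $\max_{p\le P}\{\langle a_p,x\rangle+b_p\}$ with affinely independent $a_p$ has degree $P-1$. The bowl $(\|x\|_1-1)^+$ has the largest possible degree, $d$.

### 4.4 COMPARE TO THE MOREAU ENVELOPE AND OTHER SURROGATES

One may hope to escape these lower bounds by smoothing differently, or by changing the loss substantially. Let $X=(\mathbb R^d,\|\cdot\|_X)$ be a normed space with unit ball $\mathcal B_X$.

**Definition 4.6** (Surrogate). A $\mu$-surrogate of $X$ is a convex $C^1$ function $G\ge\|\cdot\|_X$ with $G(0)\le\mu$ and $\nabla G(0)=0$.

At a suitable bandwidth, this includes convolution with any smooth symmetric kernel and the Moreau envelope shifted upward. It also includes smoothings of any larger norm. For $\mathcal H\subseteq\mathcal B_X$, let $\mathcal E_n(G,\mathcal H)$ be the minimax error of the workload $\langle\nabla G(\theta-y),h\rangle$ with $\theta,y\in\mathcal B_X$ and $h\in\mathcal H$. Let $c_1(X)$ be the infimum of the distortions of linear embeddings of $X$ into $L_1$.

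**Theorem 4.7** (The cost is the $L_1$ distortion). *Let $\mu\le1/(4d^2)$.*

1. *For every $\mu$-surrogate $G$ there is $h$ with $\|h\|_X=1$ such that*
$$\liminf_{n\to\infty} n\varepsilon\,\mathcal E_n(G,\{h\})\ge c\,c_1(X)\ln(1/\mu).$$
2. *There is a $\mu$-surrogate $G\le2c_1(X)\|\cdot\|_X+\mu$ such that, for every $n$ and every centered, possibly degenerate, ellipsoid $\mathcal H\subseteq\mathcal B_X$,*
$$n\varepsilon\,\mathcal E_n(G,\mathcal H)\le C\,c_1(X)\ln(1/\mu)\sqrt{\ln(1/\delta)}.$$

Embedding into $\ell_1$ and then convolving is therefore optimal among all surrogates. The constant $c_1(X)$ is $1$ for $\ell_p^d$ with $1\le p\le2$, and is of order $d^{1/2-1/p}$ for $p>2$. For the nuclear norm on $r\times r$ matrices it is of order $\sqrt r$ (Pisier, 1978).

## 5 CONCLUSION

**Limitations of this work.** Our lower bounds concern mechanisms that publish gradients. They do not constrain mechanisms that publish only a minimizer or only function values. In particular, C-FP does not replace C-OP for regression with continuous features, where Example 3 rules out publication at logarithmic cost. The lower bounds in Theorems 4.3 and 4.7 describe the constant as $n\to\infty$, and they may need very large samples to take effect. A factor $\sqrt{\ln(1/\delta)}$ separates our upper and lower bounds.

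We have shown that, among seminorm and piecewise linear losses, an implicit $\ell_1$ structure is exactly what allows the perturbed objective to be published at the cost of one logarithm. It remains open to find the minimax error for general norms when $n$ is only polynomial in $d$.

## REFERENCES

I. Aharoni, B. Maurey, B. Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel J. Math.*, 1985.

A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. *STOC*, 2015.

Anonymous. Exploiting symmetry to improve objective perturbation for DP linear learners with a nonsmooth ℓ₁-norm. Manuscript, n.d.

A. Backurs, Z. Lin, S. Mahabadi, S. Silwal, J. Tarnawski. Efficiently computing similarities to private datasets. *ICLR*, 2024.

R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

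R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. *NeurIPS*, 2019.

A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.

K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

D. Cortild, C. Cartis. Quadratic objective perturbation: Curvature-based differential privacy. arXiv:2605.05905, 2026.

C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

N. Fawaz, S. Muthukrishnan, A. Nikolov. Nearly optimal private convolution. *ESA*, 2013.

R. Hall, A. Rinaldo, L. Wasserman. Differential privacy for functions and functional data. *JMLR*, 2013.

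Z. Huang, A. Roth. Exploiting metric structure for efficient private query release. *SODA*, 2014.

D. Kifer, A. Smith, A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. *COLT*, 2012.

J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. *IMRN*, 2020.

A. Nikolov. Tighter bounds for the discrepancy of boxes and polytopes. *Mathematika*, 2017.

A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.

N. Papernot, T. Steinke. Hyperparameter tuning with Rényi differential privacy. *ICLR*, 2022.

G. Pisier. Some results on Banach spaces without local unconditional structure. *Compositio Math.*, 1978.

R. Redberg, A. Koskela, Y.-X. Wang. Improving the privacy and practicality of objective perturbation for differentially private linear learners. *NeurIPS*, 2023.

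R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

J. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. *SODA*, 2009.

J. Ullman. Private multiplicative weights beyond linear queries. *PODS*, 2015.

A. Varchenko, I. Gelfand. Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.*, 1987.

A. Watkins, R. Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.

J. Zhang, Z. Zhang, X. Xiao, Y. Yang, M. Winslett. Functional mechanism: Regression analysis under differential privacy. *PVLDB*, 2012.

## A OMITTED PROOFS FOR SECTION 3

### A.1 PROOF OF LEMMA 3.1

On $(0,\infty)$ let $\mathfrak m(d\xi)=\frac2\pi e^{-\mu^2\xi^2/2}\,d\xi/\xi$ and $w(\xi)=\min\{\xi,1\}$. Then $a_\mu'(x)=\int\sin(\xi x)\,\mathfrak m(d\xi)$, because both sides vanish at $0$ and have derivative $\sqrt{2/\pi}\,\mu^{-1}e^{-x^2/(2\mu^2)}$. In $H_0=\mathbb R\oplus L_2(\mathfrak m)\oplus L_2(\mathfrak m)$, set $p(0)=0$ and
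$$p'(s)=\Big(1,\ \frac{\sin\xi s}{\sqrt w},\ \frac{1-\cos\xi s}{\sqrt w}\Big),\qquad q(t)=\big(-a_\mu'(t),\ \sqrt w\cos\xi t,\ \sqrt w\sin\xi t\big).$$
Their inner product is $-a_\mu'(t)+\int[\sin\xi(s-t)+\sin\xi t]\,d\mathfrak m=a_\mu'(s-t)$.

Splitting the integral at $1$ and $1/\mu$ gives $\int w\,d\mathfrak m\le\kappa+2$. Since $|a_\mu'|\le1$, this bounds $\|q\|$. It also bounds $\|p'\|$, because $\sin^2\xi s+(1-\cos\xi s)^2\le4w^2$ for $|s|\le1$. For $j\ge2$ we have $\|p^{(j)}\|^2=\int\xi^{2j-2}w^{-1}d\mathfrak m<\infty$, and for $j=2$ this is at most $C/\mu^2$. ∎

### A.2 PROOF OF THEOREM 3.2

In $\mathbb R^d\oplus L_2(\rho;H_0)$ define
$$P(\theta)=\big(\theta,\ p(\langle\omega_i,\theta\rangle)\big),\qquad Q(z)=\big(c_z,\ s_z(i)\,q(t_z(i))\big).$$
By (2) and Lemma 3.1, $f_\mu(\theta;z)-f_\mu(0;z)=\langle P(\theta),Q(z)\rangle$. For $\theta,\theta',h\in\mathcal B$, the dictionary condition gives
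$$\|Q(z)\|^2\le(\kappa+3)\Lambda^2,\quad\|\partial_hP(\theta)\|^2\le5(\kappa+3)|h|^2,\quad\|\partial_hP(\theta)-\partial_hP(\theta')\|\le\frac C\mu|\theta-\theta'|.\tag{5}$$

Let $\overline Q=\frac1n\sum_iQ(z_i)$, and let $\mathsf N$ be an isonormal Gaussian process. In distribution,
$$\widetilde F(\theta)=\langle P(\theta),\overline Q\rangle+\tfrac\sigma n\mathsf N(P(\theta)).$$
The map $P$ is smooth, so this process has a smooth version, and $\partial_h\mathsf N(P)=\mathsf N(\partial_hP)$.

The sensitivity of $\overline Q$ is at most $2\Lambda\sqrt{\kappa+3}/n$. Any finite set of values of $\widetilde F$ is a post-processing of the Gaussian mechanism applied to a finite-dimensional projection of $\overline Q$. The DP inequality therefore holds for cylinder events. By the monotone class theorem it holds for all events.

The error in direction $h$ is a centered Gaussian with standard deviation $\frac\sigma n\|\partial_hP(\theta)\|$. Now apply (5). ∎

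### A.3 PROOF OF THEOREM 3.3

We have
$$\langle\nabla\widetilde F(\theta)-\nabla F_\mu(\theta),h\rangle=\langle\partial_hP(\theta),\overline Q-\mathbb EQ\rangle+\tfrac\sigma n\mathsf N(\partial_hP(\theta)).$$
By (5), the supremum of the first term has root mean square at most $C\Lambda\kappa/\sqrt n$.

The set $\{\partial_hP(\theta):\theta,h\in\mathcal B\}$ has diameter at most $C\sqrt\kappa$. For $0<t\le1$, it is covered by $(C/(\mu t))^{2d}$ balls of radius $t\sqrt\kappa$. Dudley's inequality and Gaussian concentration then bound the root mean square of $\sup\mathsf N(\partial_hP(\theta))$ by $C\kappa\sqrt d$. This proves the bound on $\Xi$.

Taking traces in the dictionary condition gives $\rho(I)\le d$. Hence $|f_\mu-f|\le\mu\int|s_z|\,d\rho\le\Lambda\mu\sqrt d$. The function $\widetilde F-F_\mu$ is $\Xi$-Lipschitz on $\mathcal B$. The excess risk $e$ therefore satisfies
$$e\le\Xi|\widehat\theta-\theta^*|+\eta'\le2\Xi+\eta'.$$
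Under the growth condition, $\Xi|\widehat\theta-\theta^*|\le\Xi\sqrt{2e/\lambda}\le e/2+\Xi^2/\lambda$, which gives the last claim. ∎

## B OMITTED PROOFS FOR SECTION 4

### B.1 PROOF OF LEMMA 4.1

**A mean–variance inequality.** Let $p_0,p_1$ be the output densities on two neighboring datasets, and let $\beta=\int\sqrt{p_0p_1}$. Privacy gives $\beta\ge\int\min\{p_0,p_1\}\ge e^{-\varepsilon}(1-\delta)\ge1/6$.

On $\{p_0\ge p_1\}$ put $\tilde p=\min\{p_0,e^\varepsilon p_1\}$. There,
$$(\sqrt{p_0}-\sqrt{p_1})^2\le2(p_0-\tilde p)+\varepsilon^2p_0/2,$$
and the right side integrates to at most $2\delta+\varepsilon^2/2$. The other region is symmetric. Thus $1-\beta^2\le2(1-\beta)\le4\delta+\varepsilon^2\le3\varepsilon^2$.

Let a statistic $Y$ have means $m_0,m_1$ and standard deviations $\sigma_0,\sigma_1$ under the two densities. Then
$$\Big|\int(Y-m_0)\sqrt{p_0p_1}\Big|=\Big|\int(Y-m_0)\sqrt{p_0}\,(\sqrt{p_1}-\beta\sqrt{p_0})\Big|\le\sigma_0\sqrt{1-\beta^2}.$$
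The same holds with the indices exchanged. The two left-hand integrals differ by $\beta(m_1-m_0)$, so
$$|m_1-m_0|\le11\varepsilon(\sigma_0+\sigma_1).\tag{6}$$

**Part 1.** Take a mechanism with error at most $\alpha$, and let $s=\lfloor n/N\rfloor\ge n/(2N)$. For $\gamma\in\{0,\dots,s\}^N$, let $\mathcal D_\gamma$ contain $\gamma_i$ copies of each $z_i$, padded with copies of $z_0$. Put
$$Y^\gamma=n\mathcal M(\mathcal D_\gamma),\qquad\xi^\gamma=Y^\gamma-\sum_{z\in\mathcal D_\gamma}W(\cdot,z).$$
Let $\xi_q$ be the random variable $\xi_q^\gamma$ with $\gamma$ uniform. Then $\|\xi_q\|_{L_2}\le n\alpha$.

Let $J_i$ be the average of $\mathbb EY^{\gamma+e_i}-\mathbb EY^\gamma$ over all $\gamma$ with $\gamma_i<s$. The biases telescope in $\gamma_i$, so
$$|J_i(q)-W(q,z_i)+W(q,z_0)|\le2n\alpha/s\le4N\alpha.$$

For finitely supported $t\in\mathbb R^{\mathcal Q}$, apply (6) to $\sum_qt_qY_q$ on each edge $(\gamma,\gamma+e_i)$ and average. Each endpoint of a random edge has density at most $2$ relative to the uniform distribution. Hence
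$$\Big|\sum_qt_qJ_i(q)\Big|\le22\sqrt2\,\varepsilon\,\Big\|\sum_qt_q\xi_q\Big\|_{L_2}.$$
Set $u_q=32\varepsilon\xi_q$. By the Riesz representation theorem there is $v_i$ with $\|v_i\|\le1$ and $J_i(q)=\langle u_q,v_i\rangle$ for all $q$.

**Part 2.** Apply Part 1 with $\alpha=a/(n\varepsilon)$ along a suitable sequence of $n$. For every finite set of records, this gives factorizations with arbitrarily small error. The positive semidefinite kernels on $\mathcal Q\sqcup\mathcal Z$ that satisfy the two norm bounds form a compact set under pointwise convergence. Some such kernel therefore satisfies all the equalities. Its Gram representation gives the required vectors. ∎

### B.2 PROOF OF LEMMA 4.2

The representation is Plancherel's theorem. The bound on $\|\nu\|_{L_1}$ follows from Cauchy–Schwarz and Plancherel. For (4), insert the representation and use Fubini. Each of the $k$ factors satisfies
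$$\Big|\int_{|t|\in I}e^{\mathrm i\tau t}\frac{dt}t\Big|=2\Big|\int_I\frac{\sin\tau t}t\,dt\Big|\le4,$$
because $\int_0^x\frac{\sin t}t\,dt\in[0,2]$ for $x\ge0$. ∎

**Measurability.** Suppose $u,v$ are bounded maps on subsets of $\mathbb R^d$ and $\langle u(\theta),v(y)\rangle$ is continuous. Project $u$ onto the closed span of the range of $v$. It becomes weakly continuous, so its range spans a separable space. Then project $v$ onto that space. Both maps are now weakly continuous, with the same inner products and no larger norms, so Lemma 4.2 applies.

### B.3 PROOF OF THEOREM 4.3

The upper bound is Theorem 3.2. For the lower bound, let $a$ exceed the double $\liminf$. We show that $\Lambda(f)\le66\pi a$.

Choose a sequence $\mu\to0$ along which $\liminf_n n\varepsilon\,\mathcal E_n(f,\mu)<a\kappa$. We use only records with $y\in\mathcal B$. Let $L>0$ be a common Lipschitz constant. In this proof, $\mathcal O(\cdot)$ may depend on $d$ and $L$ but not on $\mu$.

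**Step 1: factor the loss.** Take the vectors $v_z$ from Part 2 of Lemma 4.1. For finitely supported coefficients $\beta_z$, the function $\sum_z\beta_z(f_\mu(\cdot;z)-f_\mu(\cdot;z_0))$ has gradient norm at most $32a\kappa\|\sum_z\beta_zv_z\|$ on $\mathcal B$. The Riesz theorem therefore gives a $32a\kappa$-Lipschitz map $u$ into the closed span of the $v_z$, with $u(0)=0$ and
$$\langle u(\theta),v_z\rangle=f_\mu(\theta;z)-f_\mu(\theta;z_0)-f_\mu(0;z)+f_\mu(0;z_0).$$
Project each $v_z$ onto the closed span of $u(\mathcal B)$, which is separable. Then $y\mapsto v_{(g,y)}$ is weakly continuous for each $g$.

Let $L_0=L(1+\sqrt d)$, so that $|f_\mu(0;z)|\le L_0$. For $z=(g,y)$ put
$$U(\theta)=\big(u(\theta),\ f_\mu(\theta;z_0)-f_\mu(0;z_0),\ L_0\big),\qquad V_g(y)=\big(v_z,\ 1,\ f_\mu(0;z)/L_0\big).$$
Then $g_\mu(\theta-y)=\langle U(\theta),V_g(y)\rangle$ and $\|V_g\|\le2$. For small $\mu$, both $\sup\|U\|$ and the Lipschitz constant of $U$ are at most $M:=33a\kappa$. The map $U$ does not depend on $g$.

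**Step 2: average over translations.** Fix a smooth $\phi$ supported in the interior of $\mathcal B$ with $\int\phi^2=1$. By Lemma 4.2,
$$G(x):=\chi(x)g_\mu(x)=\int e^{\mathrm i\langle\xi,x\rangle}\nu_g(\xi)\,d\xi,\qquad\nu_g=\langle\widehat{\phi U},\widehat{\phi V_g}\rangle.$$
The function $G$ is even, smooth and compactly supported. Thus $\nu_g$ is real, even and rapidly decreasing.

Put $S(\xi)=\|\widehat{\phi U}(\xi)\|^2$. For $|h|=1$, write $\partial_h(\phi U)=\phi\,\partial_hU+U\,\partial_h\phi$. The first term has $L_2$ norm at most $M$. The gradient of the second has $L_2$ norm at most $TM$, where $T$ depends only on $\phi$ and $d$. The Fourier transform of the second term therefore has $L_2$ norm at most $M$ on $\{|\xi|\ge T\}$. Consequently
$$\int_{|\xi|\ge T}\langle\xi,h\rangle^2S(\xi)\,d\xi\le4M^2.\tag{7}$$

**Step 3: average over dilations.** Define a positive measure $\rho_\mu$ and signed measures $\tau_{g,\mu}$ on the unit sphere by
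$$\int\psi\,d\rho_\mu=\frac1{4M^2}\int_{|\xi|\ge T}\psi\Big(\frac\xi{|\xi|}\Big)|\xi|^2S(\xi)\,d\xi,$$
$$\int\psi\,d\tau_{g,\mu}=-\frac\pi{2\kappa}\int_{|\xi|\ge T}\psi\Big(\frac\xi{|\xi|}\Big)|\xi|\,\nu_g(\xi)\,d\xi.$$
By (7), $\rho_\mu$ is a dictionary. We have $|\nu_g|\le\sqrt S\,\|\widehat{\phi V_g}\|$ and $\int\|\widehat{\phi V_g}\|^2\le4$. Cauchy–Schwarz gives
$$\Big|\int\psi\,d\tau_{g,\mu}\Big|\le66\pi a\,\|\psi\|_{L_2(\rho_\mu)}.\tag{8}$$

We now check that $\tau_{g,\mu}$ nearly represents $g$. Fix $|x|=1$. From $|s|=\frac2\pi\int_0^\infty(1-\cos st)\,t^{-2}dt$ and Fubini,
$$-\frac\pi2\int|\langle\xi,x\rangle|\,\nu_g(\xi)\,d\xi=\int_0^\infty\frac{G(tx)-G(0)}{t^2}\,dt.\tag{9}$$
Split the right side into three ranges.

- For $t\le\mu$, evenness and $\nabla^2G=\mathcal O(1/\mu)$ give $G(tx)-G(0)=\mathcal O(t^2/\mu)$. This range contributes $\mathcal O(1)$.
- For $\mu\le t\le1$, we have $g_\mu(tx)=tg(x)+\mathcal O(\mu)$, $\chi(tx)=1+\mathcal O(t)$ and $G(0)=\mathcal O(\mu)$. This range contributes $\kappa g(x)+\mathcal O(1)$.
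- For $t\ge1$, the function $G$ is bounded, so this range contributes $\mathcal O(1)$.

On the left of (9), the frequencies $|\xi|<T$ contribute $\mathcal O(1)$, because $|\nu_g|\le(2\pi)^{-d}\|G\|_{L_1}=\mathcal O(1)$. Therefore
$$\int|\langle\omega,x\rangle|\,\tau_{g,\mu}(d\omega)=g(x)+\mathcal O(1/\kappa).\tag{10}$$

**Step 4: pass to the limit.** Each $\rho_\mu$ has mass at most $d$, so a subsequence converges weakly to a dictionary $\rho$. Fix $g$. By (8), the measures $\tau_{g,\mu}$ have bounded total variation, so a further subsequence converges weakly to some $\tau_g$.

For continuous $\psi$, inequality (8) passes to the limit. Hence $\tau_g=s_g\rho$ with $\|s_g\|_{L_2(\rho)}\le66\pi a$. By (10) and homogeneity,
$$g(\theta-y)=\int s_g(\omega)\,\big|\langle\omega,\theta\rangle-\langle\omega,y\rangle\big|\,\rho(d\omega)\qquad\text{for all }\theta,y\in\mathbb R^d.\tag{11}$$
The dictionary $\rho$ is the same for every $g$. Thus (11) is an $\ell_1$ structure of size at most $66\pi a$. ∎

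**Example 3.** We write $\mathbf a$ for a feature vector. Suppose $\Lambda^2:=\|\sum\mathbf a\mathbf a^\top\|_{\rm op}$ is finite. Give the direction of $\mathbf a$ mass $|\mathbf a|^2/\Lambda^2$, and let a record with feature $\mathbf a$ put weight $\Lambda^2/|\mathbf a|$ on that direction alone. This structure has size $\Lambda$.

Conversely, suppose (11) holds with $\|s_g\|_{L_2(\rho)}\le\Lambda$. An even signed measure $\tau$ on the sphere is determined by the function $x\mapsto\int|\langle\omega,x\rangle|\,d\tau$ (Schneider, 2014, Section 3.5). For $g=|\langle\mathbf a,\cdot\rangle|$, the measure $s_g\rho$ must therefore give mass $|\mathbf a|$ to $\{\pm\mathbf a/|\mathbf a|\}$. Cauchy–Schwarz yields $|\mathbf a|^2\le\Lambda^2\rho(\{\pm\mathbf a/|\mathbf a|\})$. Summing over features gives $\sum\mathbf a\mathbf a^\top\preceq\Lambda^2I_d$.

### B.4 PROOF OF THEOREM 4.5

Let $\mathcal A$ be a finite set of hyperplanes, each written as $\{\lambda=0\}$ with $\lambda(x)=\langle\omega,x\rangle-t$ and $|\omega|=1$. Its *chambers* are the components of the complement of the hyperplanes. A *step function* for $\mathcal A$ is constant on each chamber.

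A *flag of order $j\ge0$* is a tuple $(x_0,e_1,\dots,e_j)$ such that no hyperplane of $\mathcal A$ contains $x_0+\operatorname{span}(e_1,\dots,e_j)$. For $s\in\{\pm1\}^j$ and $0<t_1\ll\dots\ll t_j\ll1$, the point $x_0+\sum_is_it_ie_i$ lies in a fixed chamber $C_s$. On $C_s$, the sign of $\lambda$ is that of the first nonzero number among
$$\lambda(x_0),\quad s_j\langle\omega,e_j\rangle,\quad\dots,\quad s_1\langle\omega,e_1\rangle.\tag{12}$$

For a step function $w$ put $\Delta w=\sum_ss_1\cdots s_j\,w(C_s)$. Say that $w$ has *order at most $k$* if $\Delta w=0$ for all flags of order greater than $k$. By (12), each $\operatorname{sgn}\lambda$ depends on at most one $s_i$. A polynomial of degree $k$ in these signs therefore has order at most $k$.

We need the following converse, a form of the theorem of Varchenko & Gelfand (1987). We include a proof.

**Lemma B.1.** *Let $\mathcal A'\subseteq\mathcal A$ and $k\ge-1$. Let $w$ be a step function for $\mathcal A'$ that has order at most $k$ with respect to the flags of $\mathcal A$. Then $w$ is a linear combination of products of at most $k$ signs from $\mathcal A'$, with linearly independent normals in each product. For $k=-1$ this means $w=0$.*

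*Proof.* The cases $k=-1$ and $\mathcal A'=\emptyset$ are immediate. We use induction on the dimension and then on $|\mathcal A'|$.

Take $H=\{\lambda=0\}\in\mathcal A'$, and let $J$ be the jump of $w$ across $H$. It is a step function on $H$ for the traces of $\mathcal A'\setminus\{H\}$. A flag in $H$ for the traces of $\mathcal A\setminus\{H\}$ extends to a flag of $\mathcal A$ by inserting the normal of $H$ as a new first vector. For these two flags, $\Delta J=\Delta w$. So $J$ has order at most $k-1$.

By induction, $J$ is the restriction to $H$ of a combination $\widetilde J$ of products of at most $k-1$ signs from $\mathcal A'\setminus\{H\}$. In each product the normals remain independent after projection onto the direction space of $H$. Hence $\frac12\operatorname{sgn}(\lambda)\widetilde J$ has the required form.

The difference $w-\frac12\operatorname{sgn}(\lambda)\widetilde J$ has order at most $k$ and has no jump across $H$. It is thus a step function for $\mathcal A'\setminus\{H\}$, and the induction hypothesis applies. ∎

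Now let $k=k(g)$, and let $\mathcal A$ contain the hyperplanes in a degree-$k$ representation of $\nabla g$. Lemma B.1 has two consequences. First, we may assume independent normals in every product, so $k\le d$. Second, some partial derivative $w$ has $\Delta w\ne0$ on a flag of order exactly $k$, since otherwise the degree would be at most $k-1$. We have $k\ge1$ because $g$ is not affine.

**Upper bound.** Consider one product $\prod_{i\le j}\operatorname{sgn}(\langle\omega_i,x\rangle-t_i)$ with $j\le k$. Choose vectors $e_1,\dots,e_j$ dual to $\omega_1,\dots,\omega_j$, and choose $\beta\in(0,1]$ with $\beta^2\sum_ie_ie_i^\top\preceq I_d$. In distribution, $\mu\zeta=\beta\mu\sum_i\zeta_ie_i+\zeta'$, where $\zeta'$ is an independent Gaussian vector.

Apply Lemma 3.1 at bandwidth $\beta\mu$. The smoothed product, evaluated at $\theta-y$, equals
$$\Big\langle\bigotimes_ip'(\langle\omega_i,\theta\rangle),\ \ \mathbb E\bigotimes_iq\big(t_i+\langle\omega_i,y-\zeta'\rangle\big)\Big\rangle.$$
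Each of the two vectors has norm at most $C_g\kappa^{j/2}$. Take the direct sum over the finitely many products and coordinates, and apply (1).

**Lower bound.** Let $r=\max\{\mu,(n\varepsilon)^{-1/(2d)}\}$. Below, $o(1)$ refers to $r\to0$. Suppose that $\mathcal E_n(f,\mu)<\alpha:=c'\ln^k(1/r)/(n\varepsilon)$ for some $c'\le1$.

Let $w$ and $(x_0,e_1,\dots,e_k)$ be the partial derivative and flag found above. Take an $r$-net of $\mathcal B$ of size $N\le(3/r)^d\le3^d\sqrt{n\varepsilon}$. For small $r$ we have $N\le n$ and $N\alpha=o(1)$.

Apply Part 1 of Lemma 4.1 to the records $y-x_0$ with $y$ in the net. Absorb the bounded term $W(q,z_0)$ into one extra coordinate. For $\theta,y$ in the net this gives
$$\langle u(\theta),v(y)\rangle=w_\mu(x_0+\theta-y)+o(1),\qquad\sup\|u\|\sup\|v\|\le46c'\ln^k(1/r)+C_g.$$
Extend $u$ and $v$ to $\mathcal B$ by rounding to the net. Form $\overline w$ as in Lemma 4.2, with $\phi$ the normalized indicator of $\mathcal B$.

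For $j=1,\dots,k$, let
$$I_j=\big[r^{(2k+2-2j)/(2k+1)},\ r^{(2k+1-2j)/(2k+1)}\big].$$
Let $x=\sum_js_jt_je_j$ with $t_j\in I_j$. The ratios $t_j/t_{j+1}$ and the value $t_k$ tend to zero uniformly. By (12), the point $x_0+x$ lies in $C_s$, at distance at least $c_gr^{2k/(2k+1)}$ from every hyperplane.

This distance is much larger than $r$, and hence than both $\mu$ and the rounding error. Since also $\chi(x)\to1$, we get $\overline w(x)=w(C_s)+o(1)$ uniformly. Inequality (4) becomes
$$(|\Delta w|-o(1))\Big(\frac{\ln(1/r)}{2k+1}\Big)^k\le4^k\big(46c'\ln^k(1/r)+C_g\big).$$
This fails when $c'$ and $r$ are small enough in terms of $g$. Finally, $\ln(1/r)\ge\frac1{2d}\ln\min\{1/\mu,n\varepsilon\}$.

**Degree one.** A loss of $\ell_1$ form has degree at most one by differentiation. Conversely, suppose $\nabla g=b+\sum_Hb_H\operatorname{sgn}\lambda_H$ over distinct hyperplanes $H$. Continuity of $g$ forces the jump $2b_H$ to be normal to $H$. So $g$ is an affine function plus $\sum_Hc_H|\lambda_H|$. Convexity forces $c_H\ge0$. ∎

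**The two examples.** After an affine change of variables and the subtraction of one piece, the maximum becomes $\max\{0,x_1,\dots,x_{P-1}\}$. Each of its regions is an intersection of $P-1$ halfspaces, so $k\le P-1$. The sum of its partial derivatives is $1-\prod_j\mathbf 1\{x_j<0\}$. This has $\Delta\ne0$ on the coordinate flag of order $P-1$, based at a generic point with $x_1=\dots=x_{P-1}=0$. So $k=P-1$.

For the bowl, let $\mathbf e_j$ be the standard basis. Take $x_0=\mathbf e_1$, $e_1=-\mathbf e_1$, and $e_j=\mathbf e_j-\mathbf e_1$ for $j\ge2$. On this flag, $\partial_1g$ is $0$ when all signs are positive and $1$ otherwise. Hence $\Delta\partial_1g=-1$ and $k=d$.

### B.5 PROOF OF THEOREM 4.7

**Part 1.** Suppose that $\liminf_n n\varepsilon\,\mathcal E_n(G,\{h\})<a$ for every $h$ with $\|h\|_X=1$. We show that $c_1(X)\le1024\,a/\kappa$.

Write $w_h=\langle\nabla G,h\rangle$. By Part 2 of Lemma 4.1,
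$$w_h(\theta-y)-w_h(\theta)=\langle u_\theta,v_y\rangle,\qquad\|u_\theta\|\le32a,\quad\|v_y\|\le1.$$
Setting $y=\theta$ and using $\nabla G(0)=0$ gives $|w_h(\theta)|\le32a$. With one extra coordinate, $w_h(\theta-y)$ therefore has a factorization whose norms multiply to at most $64a$.

Apply Lemma 4.2 with $\phi$ the normalized indicator of $\mathcal B_X$. The resulting $\nu_h$ is a fixed multiple of the Fourier transform of $\chi w_h$. It thus extends to a linear map $h\mapsto\nu_h$ with
$$\|\nu_h\|_{L_1}\le64a\|h\|_X.$$

For the reverse inequality, let $\|h\|_X=1$. For $|t|\ge2\mu$, convexity gives
$$\operatorname{sgn}(t)\,w_h(th)\ge\frac{G(th)-G(0)}{|t|}\ge\frac12.$$
The set $\mathcal B_X\cap(\mathcal B_X-th)$ contains a translate of $(1-|t|/2)\mathcal B_X$. Hence $\chi(th)\ge(1-|t|/2)^d\ge1/2$ for $|t|\le1/d$. By (4) with $k=1$, and since $\mu\le1/(4d^2)$,
$$4\|\nu_h\|_{L_1}\ge\int_{2\mu\le|t|\le1/d}\chi(th)\,w_h(th)\,\frac{dt}t\ge\frac12\ln\frac1{2d\mu}\ge\frac\kappa4.$$

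So $h\mapsto\nu_h$ embeds $X$ into complex $L_1$ with distortion at most $1024\,a/\kappa$. Complex $L_1$ embeds isometrically into real $L_1$, because $|z|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{\mathrm it}z)|\,dt$.

**Part 2.** Approximating an embedding by simple functions, choose a matrix $A$ with $\|x\|_X\le\|Ax\|_1\le D\|x\|_X$ and $D\le2c_1(X)$. Write its rows as $a_i=\lambda_i\omega_i$, where $\lambda_i>0$ and $\omega_i$ has dual norm one.

Let $x_1,\dots,x_d$ be an Auerbach basis of $X$, that is, unit vectors whose biorthogonal functionals also have norm one. It gives $c_1(X)\le d$ and
$$\sum_i\lambda_i\le\sum_{j}\|Ax_j\|_1\le Dd\le2d^2.$$

Put $\mu'=\mu/(2d^2)$ and $G(x)=\sum_i\lambda_i\,a_{\mu'}(\langle\omega_i,x\rangle)$. This function is even, smooth and convex, and $\|Ax\|_1\le G(x)\le\|Ax\|_1+\mu$. It is therefore a $\mu$-surrogate with the stated upper bound. Also $\ln(1/\mu')\le2\kappa$.

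Write $\mathcal H=T\mathcal B$ for a linear map $T$. Then $\|AT\|_{2\to1}\le D$. By (3) there is a probability vector $w$ with $\sum_i\langle a_i,h\rangle^2/w_i\le\frac\pi2D^2$ for all $h\in\mathcal H$. With Lemma 3.1 at bandwidth $\mu'$,
$$\langle\nabla G(\theta-y),h\rangle=\sum_i\Big\langle\frac{\langle a_i,h\rangle}{\sqrt{w_i}}\,p'(\langle\omega_i,\theta\rangle),\ \sqrt{w_i}\,q(\langle\omega_i,y\rangle)\Big\rangle.$$
Viewed in the direct sum over $i$, the two vectors have norms at most $CD\sqrt\kappa$ and $C\sqrt\kappa$. The claim follows from (1). ∎
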